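\documentclass[12pt,a4paper]{amsproc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\hF{\hat{\mathbb{F}}}
\def\hP{\hat{P}}
\def\tP{\tilde{P}}
\def\tM{\tilde{M}}
\def\tR{\tilde{R}}
\def\tQ{\tilde{Q}}
\def\tS{\tilde{S}}
\def\tF{\tilde{F}}
\def\bX{\bar{X}}
\def\cA{\mathcal{A}}
\def\cJ{\mathcal{J}}
\def\avj{\frac1n\sum_{j=1}^n}
\numberwithin{equation}{section}

\begin{document}

\title[Asymptotic linearity in the location--scale cure model]
{A short proof of asymptotic linearity in the nonparametric
location--scale mixture cure model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorem of Chown, Heuchenne and Van
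Keilegom for their estimator of the error distribution in a
location--scale mixture cure model. The estimator averages a functional
that has the same value at every conditional law of the model. Each local
estimate can therefore be expanded at the centre of mass of its kernel
weights, where it has no first order bias. One deterministic expansion and
Bernstein's inequality then give an almost sure i.i.d.\ representation,
under weaker assumptions and for all of the original bandwidths. No
$U$-process theory and no earlier result on the Beran estimator is used.
The original statement needs two corrections, a scale factor and a term at
the right endpoint of the support, and we show that both are necessary.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

In many follow--up studies a part of the population is cured and will never
experience the event under study. The mixture cure model, which goes back
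to Boag (1949), gives these subjects the response $Y=\infty$. In its
location--scale version, a subject with covariate $X$ is cured with
probability $\pi(X)$, and otherwise has the response
\begin{equation} \label{model}
Y = m(X)+s(X)\varepsilon,
\end{equation}
with an error $\varepsilon$ independent of $X$. A censoring variable $C$ is
conditionally independent of $Y$ given $X$. The data are $n$ independent
copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\1[Y\le C]$, and
the target is the distribution function $F$ of $\varepsilon$.

Van Keilegom and Akritas (1999) treat this problem without cured subjects,
starting from the local product--limit estimator of Beran (1981). Du and
Akritas (2002) give a uniform strong representation of the Beran estimator,
and Xu and Peng (2014) and L\'opez-Cheda et al.\ (2017) use its plateau to
estimate $\pi$. Chown, Heuchenne and Van Keilegom (2018), hereafter CHV,
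standardize the local estimators and average them. Their main theorem says
that, under undersmoothing, the resulting estimator $\hF$ is asymptotically
linear and satisfies a functional central limit theorem. (Our comments
refer to their March 2018 preprint; we have not consulted the later journal
version.) Escanciano and Gazzei (2026) also study averages of functionals
of conditional distributions, but for debiased, cross-fitted estimators of
finite dimensional parameters.

The proof of CHV is the only one known to us. It imports the representation
of Du and Akritas and a rate for the largest uncensored response, expands
the estimators of $\pi$, $m$ and $s$, and bounds ten remainders to reach a
double sum. The mean of that sum is handled by a twelve-term formula. Its
fluctuations are handled by the $U$-process inequalities of Sherman (1994),
H\'ajek projections and entropy bounds for classes indexed by the bandwidth.

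Our goal is a direct proof, and it rests on two observations. First, $\hF$
is an average of values $\Phi(\hP_j)$ of one functional at locally weighted
empirical laws, and $\Phi(P_x)=F$ for \emph{every} conditional law $P_x$ of
$(Z,\delta)$. We are thus free to choose the point $x$ at which
$\Phi(\hP_j)$ is expanded. At the centre of mass of the weights the bias is
of second order by Taylor's formula, even at the boundary of the design.
Second, given the covariates, the linear terms form a sum of independent
functions of bounded variation. The inequality that controls each $\hP_j$
also compares this sum with its i.i.d.\ limit, so no $U$-process arises.

Several of the tools are old. M\"uller and Song (1993) and Mammen and Marron
(1997) use the centre of mass to modify the Nadaraya--Watson smoother; here
it appears only in the analysis. Our expansion uses the Duhamel equation
(Gill and Johansen, 1990) and the partition argument of Lo and Singh
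(1986). It treats $L$-functionals as Akritas and Van Keilegom (2001) do,
and uses Fisher information as CHV do. Making such an expansion
deterministic is in the spirit of Dudley (1994), and the grid argument in
Lemma \ref{lemConc} goes back to Bahadur (1966). The two results that we
quote for the main proof are Bernstein's inequality and the bracketing
central limit theorem.

The theorem cannot be proved exactly as CHV print it. A factor $1/s(X)$ is
missing from the influence function, and the assertion is false at the
right endpoint $\tau_F$ of the support of $F$. We prove it on the whole
range $t\le\tau_F$ with the factor restored and with one explicit extra
term, which eventually vanishes for $t\le\tau_F-n^{-1/3}$.

Section \ref{estimates} defines the estimator, and Section
\ref{asymptotics} states the main results. Section \ref{consequences} shows
that the extra term is needed and recovers the double sum representation of
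CHV. All proofs are in Section \ref{appendix}.

\section{Estimation of the error distribution}
\label{estimates}

Let $X$ take values in $[0,1]$, let $\tau_F<\infty$, and put
$\tau_0=\sup_x\{m(x)+\tau_Fs(x)\}$. The conditional distribution function
of $Y$ is
\begin{equation*}
Q(y\,|\,x)=\{1-\pi(x)\}F\big(\{y-m(x)\}/s(x)\big),\qquad y\in\R.
\end{equation*}
The functions $m$ and $s$ are identified through a probability density $J$
on $[0,1]$, by requiring $\int_0^1F^{-1}J\,dp=0$ and
$\int_0^1(F^{-1})^2J\,dp=1$. Write $P_x$ for the law of $(Z,\delta)$ given
$X=x$, and set $M(y\,|\,x)=P_x(Z\le y)$,
$M^1(y\,|\,x)=P_x(Z\le y,\,\delta=1)$ and $R=1-M$.

Let $\tP$ be any law of $(Z,\delta)$ that gives no mass to
$\{Z>\tau_0,\,\delta=1\}$; all laws below are of this kind. Define $\tM$
and $\tM^1$ in the same way, put $\tR(y)=1-\tM(y-)$, and write $\tP\phi$ for
$\int\phi\,d\tP$. The product--limit function $\tQ$ of $\tP$ is the
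subdistribution function that solves
\begin{equation*}
\tQ(y)=\int_{(-\infty,\,y]}\frac{1-\tQ(v-)}{\tR(v)}\,\tM^1(dv).
\end{equation*}
Normalize it to $\tQ_u=\tQ/\tQ(\tau_0)$, and set
\begin{equation*}
\tilde m=\int_0^1\tQ_u^{-1}J\,dp,\qquad
\tilde s^2=\int_0^1\big(\tQ_u^{-1}\big)^2J\,dp-\tilde m^2,\qquad
\Phi_t(\tP)=\tQ_u(\tilde m+t\tilde s).
\end{equation*}
For $\tP=P_x$, conditional independence gives $\tQ=Q(\cdot\,|\,x)$. Hence
$\tilde m=m(x)$, $\tilde s=s(x)$ and
\begin{equation} \label{invariance}
\Phi_t(P_x)=F(t)\qquad\text{for every }x\in[0,1].
\end{equation}

Given a kernel $K$ and a bandwidth $a_n$, let $\hP_j$ put the mass
\begin{equation*}
W_{jk}=K\Big(\frac{X_j-X_k}{a_n}\Big)\Big/
\sum_{l=1}^nK\Big(\frac{X_j-X_l}{a_n}\Big)
\end{equation*}
at $(Z_k,\delta_k)$, $k=1,\ldots,n$. Its product--limit function is the
Beran estimator at $X_j$. This function is constant from the largest
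uncensored response onwards, so its value at $\tau_0$ is exactly the
quantity $1-\hat\pi(X_j)$ of CHV. The corresponding $\tilde m$ and $\tilde s$
are their $\hat m(X_j)$ and $\hat s(X_j)$, and their estimator is
\begin{equation*}
\hF(t)=\avj\Phi_t(\hP_j),\qquad t\le\tau_F.
\end{equation*}
We take the Beran estimator to be right-continuous. Remark \ref{remLeft}
covers the left-continuous version.

\subsection{Asymptotic results on the estimator}
\label{asymptotics}

Put $r_n=\{\log(n)/(na_n)\}^{1/2}$. We make the following assumptions.
\begin{enumerate}[label=\textnormal{(B\arabic*)}]
\item $a_n\to0$ and $r_n\to0$. \label{Bbw}
\item $\pi$ is bounded away from $0$ and $1$, and $P(C>\tau_0\,|\,X=x)>0$
  for every $x$. The functions $m$ and $s>0$ are Lipschitz. \label{Bmodel}
\item $K$ is a bounded symmetric probability density that vanishes outside
  $[-1,1]$, and $X$ has a positive Lipschitz density $g$ on $[0,1]$.
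  \label{BK}
\item $M$ and $M^1$ have bounded first and second derivatives in $x$ on
  $(-\infty,\tau_0]\times[0,1]$. There is a finite measure $L$ on
  $(-\infty,\tau_0]$, with density $O(1/(1+|y|))$, such that
  $M(dy\,|\,x)\le L(dy)$ there for every $x$. \label{BM}
\item $J$ is Lipschitz on $[0,1]$ and vanishes on $[0,p_l]$ for some
  $p_l>0$. \label{BJ}
\item On $(-\infty,\tau_F]$, $F$ has a locally absolutely continuous
  density $f$ such that $(1+|t|)f(t)$ is bounded and
  $\int_{-\infty}^{\tau_F}(1+t^2)f'(t)^2/f(t)\,dt<\infty$, where $0/0=0$.
  \label{BF}
\end{enumerate}

These follow from the hypotheses of CHV. In their numbering, \ref{Bbw}
follows from (A1), and \ref{Bmodel} from (A2), (2.1) and their standing
assumptions on $m$ and $s$. Assumption \ref{BK} follows from (A3) and (A4),
\ref{BM} from (A5) and (2.7), \ref{BJ} from (A8), and \ref{BF} from (2.7)
for $F$. We do not need (A5)(iii), (A7), any smoothness of $K$, a second
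derivative of $g$ or the curvature condition on $L$.

To describe the influence function, define
\begin{equation*}
\zeta(x,z,\delta,y)=\frac{\delta\1[z\le y\wedge\tau_0]}{R(z\,|\,x)}
-\int_{-\infty}^{z\wedge y\wedge\tau_0}\frac{M^1(dv\,|\,x)}{R^2(v\,|\,x)}
\end{equation*}
and, for $u\in\R$ and $y=m(x)+us(x)$,
\begin{equation*}
h_u(x,z,\delta)=\frac{1-Q(y\,|\,x)}{1-\pi(x)}\zeta(x,z,\delta,y)
-\frac{\pi(x)F(u)}{1-\pi(x)}\zeta(x,z,\delta,\tau_0).
\end{equation*}
Choose $u_0$ with $F(u_0)=p_l/2$, let $u_1=\sup_x\{\tau_0-m(x)\}/s(x)$, and
put
\begin{equation} \label{bt}
b_t=(\cA h)_t=h_t-f(t)\int_{u_0}^{u_1}(1+tu)J(F(u))\,h_u\,du,
\qquad t\le\tau_F.
\end{equation}
The integrand vanishes outside $[u_0,u_1]$. The same formula defines $\cA$
on all bounded Borel functions of $u$, and by \ref{BF} this linear operator
is bounded in the supremum norm.

Finally, let $\bX_j=\sum_kW_{jk}X_k$ be the centre of mass of the weights
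at $X_j$. The endpoint term measures how far the points at which $\hF$
evaluates the local estimators overshoot the support:
\begin{equation*}
d_j(t,x)=\bigg(\frac{\hat m(X_j)+t\hat s(X_j)-m(x)}{s(x)}-\tau_F\bigg)_+,
\qquad \Delta_n(t)=\avj d_j(t,\bX_j).
\end{equation*}

\begin{theorem}[{\sc strong uniform i.i.d.\ representation}]
\label{thmRep}
Under \ref{Bbw}--\ref{BF}, almost surely and uniformly in $t\le\tau_F$,
\begin{equation*}
\hF(t)-F(t)=\avj b_t(X_j,Z_j,\delta_j)-f(\tau_F)\Delta_n(t)
+O\big(r_n^{3/2}+a_n^2\big).
\end{equation*}
There is a constant $c$ such that, almost surely for all large $n$,
$\Delta_n(t)=0$ for all $t\le\tau_F-c(r_n+a_n^{4/3})$.
\end{theorem}

\begin{theorem}[{\sc asymptotic linearity and weak convergence}]
\label{thmWC}
Suppose in addition that $a_n^2=o(n^{-1/2})$ and $r_n^{3/2}=o(n^{-1/2})$.
Then, almost surely and uniformly in $t\le\tau_F$,
\begin{equation*}
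n^{1/2}\big\{\hF(t)-F(t)+f(\tau_F)\Delta_n(t)\big\}
=n^{-1/2}\sum_{j=1}^nb_t(X_j,Z_j,\delta_j)+o(1).
\end{equation*}
This process converges weakly in $\ell^\infty(-\infty,\tau_F]$ to a centred
Gaussian process with covariance function
$E[b_t(X,Z,\delta)b_v(X,Z,\delta)]$. The term $f(\tau_F)\Delta_n(t)$ is
absent if $f(\tau_F)=0$. In any case, almost surely for all large $n$, it
vanishes for all $t\le\tau_F-n^{-1/3}$.
\end{theorem}

\begin{remark}[{\sc comparison with the original statement}]
Theorem \ref{thmWC} is the corrected form of Theorem 2 of CHV. The
bandwidth conditions are the same, and the remainder tends to zero almost
surely rather than in probability. Substituting $y=m(x)+us(x)$ in
\eqref{bt} gives their influence function with $f(t)/s(X)$ in place of
$f(t)$. The factor must be there: doubling $Y$ and $C$ changes neither
$\hF$ nor $F$, but it doubles the terms containing $f(t)$ in the printed
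formula. It is present in the first display of the proof of their Theorem 1.
\end{remark}

\section{Complements to the previous results}
\label{consequences}

Nothing in this section is used in the proofs of Theorems \ref{thmRep} and
\ref{thmWC}.

\subsection{The right endpoint}

The term $f(\tau_F)\Delta_n$ cannot be removed from Theorem \ref{thmWC}.

\begin{proposition} \label{propEnd}
Under the conditions of Theorem \ref{thmWC}, let $f(\tau_F)>0$. Then
$b_{\tau_F}(X,Z,\delta)$ has positive variance, with or without the factor
$1/s(X)$, but $n^{1/2}\{\hF(\tau_F)-F(\tau_F)\}$ has no nondegenerate
centred normal limit. Moreover, $f(\tau_F)>0$ whenever the density of $Z$
given $\delta=1$ is bounded away from zero at $\tau_0$, as
\textnormal{(A7)} of CHV requires.
\end{proposition}

For a concrete case, let $X$ be uniform and independent of $(Y,C)$, with
$m=0$, $s=1$ and $\pi=1/2$. Let $F$ be a standardized normal law truncated
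from above, and let $C$ be uniform on $[\tau_F+1,\tau_F+2]$. The hypotheses
of CHV hold with $L=F$. (Since $J$ is continuous, their requirement that it
be bounded away from zero on an open interval has to be read as
positivity.) The printed conclusion fails at $t=\tau_F$.

\subsection{The double sum representation}

Theorem 1 of CHV is their intermediate step, and it also allows larger
bandwidths. With the scale factor restored, its leading term is
\begin{equation*}
E_n(t)=\frac1{n^2a_n}\sum_{j,k=1}^nK\Big(\frac{X_j-X_k}{a_n}\Big)
\frac{b_t(X_j,Z_k,\delta_k)}{g(X_j)}.
\end{equation*}
It follows from the same lemmas as Theorem \ref{thmRep}. Let
$\Delta_n^\circ(t)=n^{-1}\sum_j\1[a_n\le X_j\le1-a_n]\,d_j(t,X_j)$.

\begin{proposition} \label{propDouble}
Assume \ref{Bbw}--\ref{BF} and $a_n^2=O(r_n)$. Suppose that the increments
of $\partial_xM(\cdot\,|\,x)$ and $\partial_xM^1(\cdot\,|\,x)$ over every
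interval $I\subset(-\infty,\tau_0]$ are at most $L(I)$ in absolute value.
Then, almost surely and uniformly in $t\le\tau_F$,
\begin{equation*}
\hF(t)-F(t)=E_n(t)-f(\tau_F)\Delta_n^\circ(t)+O\big(r_n^{3/2}\big).
\end{equation*}
For a constant $c$, almost surely for all large $n$, $\Delta_n^\circ(t)=0$
for all $t\le\tau_F-cr_n$.
\end{proposition}

The condition $a_n^2=O(r_n)$ is the second half of (A1) of CHV. The
condition on increments is their (A5)(iii), which we read with absolute
values.

\section{Appendix}
\label{appendix}

Write $a=a_n$ and $r=r_n$. All $O$-bounds are uniform in the arguments and
indices that appear. Their constants depend only on the model, on $K$ and
$J$, and on the constants in the hypotheses of the statement at hand. We
begin with four elementary facts.

First, call a function \emph{BV} if its supremum norm and total variation
are $O(1)$. Products of BV functions are BV. A bounded monotone function is
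a constant plus a mixture of indicators of half-lines. So for a BV function
$\psi$, a finite signed measure $\nu$ and an interval $I$,
\begin{equation} \label{abel}
\int_I\psi\,d\nu=O\Big(\sup\big\{|\nu(I')|:\ I'\subset I
\text{ an interval}\big\}\Big).
\end{equation}

Second, for two laws let $\|\tP-\tP'\|$ be the supremum over
$(-\infty,\tau_0]$ of the absolute differences of their functions $M$ and
of their functions $M^1$. If $\bar x=\sum_kp_kx_k$ is a convex combination
of points of $[0,1]$, the linear terms of Taylor's formula at $\bar x$
cancel. Thus \ref{BM} gives
\begin{equation} \label{centre}
\Big\|\sum_kp_kP_{x_k}-P_{\bar x}\Big\|
=O\Big(\sum_kp_k(x_k-\bar x)^2\Big).
\end{equation}

Third, $R(\tau_0\,|\,x)$ is positive and continuous in $x$, so $R$ is
bounded away from zero for $y\le\tau_0$. Suppress $x$ and let
$\Lambda=-\log(1-Q)$, so that $d\Lambda=dM^1/R$. The measures $\Lambda$ and
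$Q$ are then at most a constant times $L$. By Fubini's theorem,
\begin{equation} \label{Bdef}
B(y):=\tP\zeta(x,\cdot,y)
=\int_{(-\infty,\,y\wedge\tau_0]}\frac{d\tM^1-\tR\,d\Lambda}{R}.
\end{equation}
Together with \eqref{abel} this gives
\begin{equation} \label{linear}
P_xh_u(x,\cdot)=0\quad\text{and}\quad
(\tP-\tP')h_u(x,\cdot)=O\big(\|\tP-\tP'\|\big).
\end{equation}
Applying $\cA$ gives the same for $b_t$.

Fourth, $1+|m(x)+us(x)|$ is comparable to $1+|u|$, and by \ref{BM} and
\ref{BF},
\begin{equation} \label{mass}
\text{an interval of length $O(\rho(1+|y|))$ containing $y$ has mass
$O(\rho)$ under $L$ and under $F$.}
\end{equation}

Now let $0<\rho\le1$. Call an interval $I$ \emph{short} if $L(I)\le\rho$.
Call a function \emph{small} if it is $O(\rho)$ and oscillates by
$O(\rho^{3/2})$ on every short interval. Two laws are
\emph{$\rho$-close} if the differences of their functions $M$ and of their
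functions $M^1$ are small on $(-\infty,\tau_0]$. Since $L$ has no atoms,
the jumps of a small function $\phi$ are $O(\rho^{3/2})$, and its
left-continuous version $\phi_-$ is also small. We use two rules. The
product of a small function and a bounded function that oscillates by
$O(\rho)$ on short intervals is small. If the distribution function of
$\nu$ is small and $\psi$ is BV, then $y\mapsto\int_{(-\infty,y]}\psi\,d\nu$
is small, by \eqref{abel}.

Our first lemma is deterministic.

\begin{lemma}[{\sc expansion of $\Phi$}] \label{lemExp}
Let $\tP$ be $\rho$-close to $P_x$, with $\rho$ below a positive constant,
and put $\tilde t=\{\tilde m+t\tilde s-m(x)\}/s(x)$. Then
$\tilde t-t=O(\rho(1+|t|))$ and
\begin{equation*}
\Phi_t(\tP)-F(t)=\tP b_t(x,\cdot)-f(\tau_F)(\tilde t-\tau_F)_+
+O(\rho^{3/2}),\qquad t\le\tau_F.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: the product--limit function.} We suppress $x$ and work on
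$(-\infty,\tau_0]$. Put $S=1-Q$ and $\tS=1-\tQ$. The monotone functions
$R$, $S$ and $\tR$ are bounded away from zero. By \eqref{Bdef},
$R\,dB=d(\tM^1-M^1)-(\tR-R)\,d\Lambda$, so $B$ is small. Let $D=1-\tS/S$.
Since $d\tS=-\tS_-\,d\tM^1/\tR$ and $d(1/S)=d\Lambda/S$, the product rule
gives
\begin{equation*}
dD=\psi\,dB,\qquad
\psi=\frac{\tS_-R}{S\tR}=1+\frac{R-\tR-RD_-}{\tR}.
\end{equation*}
The first expression shows that $\psi$ is BV, so $D$ is small. The second
then shows that $\psi-1$ is small.

On a short interval $I$ the total variation of $B$ is
$O(\tM^1(I)+\Lambda(I))=O(\rho)$. Freezing $\psi$ at one point of $I$
therefore gives
\begin{equation*}
\int_I(\psi-1)\,dB=O(\rho)\,O(\rho^{3/2})+O(\rho^{3/2})\,O(\rho).
\end{equation*}
Every half-line is a disjoint union of $O(1/\rho)$ short intervals, so
$D=B+O(\rho^{3/2})$. Hence $\tQ-Q=SD=SB+O(\rho^{3/2})$. This holds on all
of $\R$, because $\tQ$, $Q$ and $B$ are constant beyond $\tau_0$.

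\emph{Step 2: standardization.} For $y=m+us$, put $\tF(u)=\tQ_u(y)$ and
\begin{equation*}
H(u)=\tP h_u(x,\cdot)=\frac{(SB)(y)-F(u)\,(SB)(\tau_0)}{1-\pi}.
\end{equation*}
Since $F(u)=Q(y)/(1-\pi)$, the function $H$ is small as a function of $y$.
Step 1 gives $\tQ(\tau_0)=1-\pi+O(\rho)$ and
\begin{equation} \label{Ftilde}
\tF(u)-F(u)=\frac{(\tQ-Q)(y)-F(u)\,(\tQ-Q)(\tau_0)}{\tQ(\tau_0)}
=H(u)+O(\rho^{3/2}).
\end{equation}

Let $\cJ(p)=\int_0^pJ$. The distribution function $\cJ(F)$ has mean $0$ and
standard deviation $1$, while $\cJ(\tF)$ has mean $(\tilde m-m)/s$ and
standard deviation $\tilde s/s$. Both are carried by $[u_0,u_1]$, because
$\tF(u_0)\le p_l$ and $\tF(u_1)=F(u_1)=1$. Integration by parts,
\eqref{Ftilde} and \ref{BJ} show that for $i=1,2$ the $i$th moment of
$\cJ(\tF)$ minus that of $\cJ(F)$ is
\begin{equation*}
-\int_{u_0}^{u_1}iu^{i-1}\{\cJ(\tF)-\cJ(F)\}\,du
=-\int_{u_0}^{u_1}iu^{i-1}J(F)H\,du+O(\rho^{3/2}).
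\end{equation*}
Both differences are $O(\rho)$. Using $(1+e)^{1/2}=1+e/2+O(e^2)$ for the
standard deviation, we obtain
\begin{equation} \label{ttilde}
\tilde t-t=-\int_{u_0}^{u_1}(1+tu)J(F)H\,du+O\big(\rho^{3/2}(1+|t|)\big)
=O\big(\rho(1+|t|)\big).
\end{equation}

\emph{Step 3: evaluation at $\tilde t$.} By \eqref{mass}, the interval
between $m+ts$ and $m+\tilde ts$ is a union of $O(1)$ short intervals. Thus
\eqref{Ftilde} gives
\begin{equation*}
\Phi_t(\tP)=\tF(\tilde t)=F(\tilde t)+H(t)+O(\rho^{3/2}).
\end{equation*}
Let $I$ be the interval between $t$ and $\tilde t\wedge\tau_F$. By \ref{BF}
and \eqref{mass},
\begin{equation*}
\int_I|f'|\le\Big(\int_I\frac{f'^2}{f}\Big)^{1/2}\Big(\int_If\Big)^{1/2}
=O\Big(\frac{\rho^{1/2}}{1+|t|}\Big).
\end{equation*}
Consequently
\begin{equation*}
F(\tilde t)-F(t)+f(\tau_F)(\tilde t-\tau_F)_+
=\int_t^{\tilde t}f(u\wedge\tau_F)\,du=f(t)(\tilde t-t)+O(\rho^{3/2}).
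\end{equation*}
Since $(1+|t|)f(t)$ is bounded, \eqref{ttilde} gives
$H(t)+f(t)(\tilde t-t)=(\cA H)_t+O(\rho^{3/2})$. Finally,
$(\cA H)_t=\tP b_t(x,\cdot)$.
\end{proof}

Next we record how $h$ depends on $u$ and on $x$.

\begin{lemma} \label{lemh}
We can write $h_u=h_u^+-h_u^-$, where $h^\pm_u(x,z,\delta)$ are uniformly
bounded, nondecreasing and right-continuous in $u$, vanish at $-\infty$,
and can jump only at $u=\{z-m(x)\}/s(x)$. Moreover,
\begin{equation*}
P_{x'}\big|h_u(x,\cdot)-h_u(x',\cdot)\big|=O(|x-x'|).
\end{equation*}
\end{lemma}

\begin{proof}
The first coefficient in $h_u$ equals $\{1-\pi(x)\}^{-1}-F(u)$, and $\zeta$
is a difference of two bounded, nonnegative, nondecreasing functions of
$y$. Multiplying out gives the first claim.

By \ref{BM} and \eqref{abel}, the integrals $\int_{-\infty}^yR^{-i}\,dM^1$,
$i=1,2$, are Lipschitz in $x$, uniformly in $y\le\tau_0$. Hence so are
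$\pi(x)=\exp\{-\Lambda(\tau_0\,|\,x)\}$ and $\zeta(x,z,\delta,y)$. It
remains to move $y$ across the interval $I$ between $m(x)+us(x)$ and
$m(x')+us(x')$. This changes $\zeta(x',\cdot,y)$ by at most
$2\Lambda(I\,|\,x')$ in $L^1(P_{x'})$, which is $O(|x-x'|)$ by
\eqref{mass}.
\end{proof}

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the
following form. If $\eta_1,\ldots,\eta_n$ are independent,
$|\eta_k|\le c$ and $\sum_kE\eta_k^2\le V$, then with probability at least
$1-2n^{-5}$,
\begin{equation} \label{bernstein}
\Big|\sum_k(\eta_k-E\eta_k)\Big|\le(10V\log n)^{1/2}+5c\log n.
\end{equation}
The next lemma makes it uniform over intervals.

\begin{lemma} \label{lemConc}
Let $\nu_1,\ldots,\nu_n$, $n\ge2$, be independent random signed measures on
$\R$ such that $|\nu_k|(\R)\le c$ and $E|\nu_k|$ has no atoms. Put
$V(I)=\sum_kE[\nu_k(I)^2]$. With probability at least $1-4n^{-3}$, and with
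an absolute implied constant, all intervals $I$ satisfy
\begin{equation*}
\sum_k\{\nu_k(I)-E\nu_k(I)\}=O\big(\{V(I)\log n\}^{1/2}+c\log n\big).
\end{equation*}
\end{lemma}

\begin{proof}
Cut $\R$ into $n$ intervals, called cells, each of mass at most $c$ under
$\sum_kE|\nu_k|$. Apply \eqref{bernstein} to the variables $\nu_k(I')$ for
every union $I'$ of consecutive cells. Apply it also to the variables
$|\nu_k|(I'')$ for every cell $I''$, with $V=c^2$; this gives
$\sum_k|\nu_k|(I'')=O(c\log n)$. There are at most $2n^2$ applications.

Given $I$, let $I'$ be the union of the cells contained in it. Then
$I\setminus I'$ lies in two cells and contributes $O(c\log n)$. Minkowski's
inequality gives $V(I')^{1/2}\le V(I)^{1/2}+2^{1/2}c$, and the claim
follows.
\end{proof}

The rows of the matrix $(W_{jk})$ sum to one. The last lemma says that its
columns nearly do.

\begin{lemma} \label{lemW}
Let $w_k=\sum_jW_{jk}$. Almost surely, for all large $n$,
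\begin{equation*}
W_{jk}=O\big((na)^{-1}\big),\qquad w_k=O(1),\qquad
\frac1n\sum_k|w_k-1|=O(a+r).
\end{equation*}
\end{lemma}

\begin{proof}
Put $\hat g_j=(na)^{-1}\sum_kK((X_j-X_k)/a)$, and set $g=0$ outside
$[0,1]$. Inequality \eqref{bernstein}, applied given $X_j$, and the
Borel--Cantelli lemma yield $\hat g_j=\int K(v)g(X_j+av)\,dv+O(r)$ for all
$j$. So $\hat g_j$ is bounded and bounded away from zero, which gives the
first claim. Also
\begin{equation} \label{ghat}
\hat g_j=g(X_j)+O(a+r)\qquad\text{if }a\le X_j\le1-a.
\end{equation}
By the symmetry of $K$, $w_k=\sum_jW_{kj}\,\hat g_k/\hat g_j$. This weighted
average is always $O(1)$, and it is $1+O(a+r)$ if $2a\le X_k\le1-2a$. By
\eqref{bernstein}, only $O(na)$ covariates lie outside that interval.
\end{proof}

We can now prove the main results.

\begin{proof}[{\sc Proof of Theorem \ref{thmRep}}]
Condition on a sequence of covariates for which Lemma \ref{lemW} holds, and
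let $E$ denote the conditional expectation. The pairs $(Z_k,\delta_k)$ are
then independent with laws $P_{X_k}$. For each $n$ we apply Lemma
\ref{lemConc} to $2n+1$ families of measures. By the Borel--Cantelli lemma,
almost surely all the resulting bounds hold for large $n$.

Fix $j$, and let $\nu_k$ put the mass $W_{jk}\1[Z_k\le\tau_0]$, or
$W_{jk}\delta_k$, at $Z_k$. In both cases $c=O(1/(na))$ and
$V(I)=O(L(I)/(na))$, so the bound of Lemma \ref{lemConc} is
$O(rL(I)^{1/2}+r^2)$. Hence
\begin{equation} \label{close}
\hP_j\text{ is $\rho$-close to }\bar P_j=\sum_kW_{jk}P_{X_k}
\quad\text{for every }\rho\in[r,1].
\end{equation}
By \eqref{centre},
\begin{equation} \label{bias}
\|\bar P_j-P_{\bX_j}\|=O(a^2).
\end{equation}
Take $\rho=r+a^{4/3}$, so that $a^2\le\rho^{3/2}$. Then $\hP_j$ is
$\rho$-close to $P_{\bX_j}$. Apply Lemma \ref{lemExp} at $x=\bX_j$ and
average over $j$ to get
\begin{equation*}
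\hF(t)-F(t)+f(\tau_F)\Delta_n(t)
=\frac1n\sum_{j,k}W_{jk}\,b_t(\bX_j,Z_k,\delta_k)+O(r^{3/2}+a^2).
\end{equation*}
The claim about $\Delta_n$ holds because $\tilde t$ increases with $t$ and
equals $t+O(\rho)$ on $[\tau_F-1,\tau_F]$.

Since $b=\cA h$ and $\cA$ is bounded, it remains to show that
$n^{-1}\sum_k\eta_k(u)=O(a^2+r^2)$ uniformly in $u\in\R$, where
\begin{equation*}
\eta_k(u)=\sum_jW_{jk}\,h_u(\bX_j,Z_k,\delta_k)-h_u(X_k,Z_k,\delta_k).
\end{equation*}
By \eqref{linear} and \eqref{bias}, the mean is
\begin{equation*}
\frac1n\sum_kE\eta_k(u)=\avj(\bar P_j-P_{\bX_j})h_u(\bX_j,\cdot)=O(a^2).
\end{equation*}
By Lemmas \ref{lemh} and \ref{lemW}, the $\eta_k$ are the distribution
functions of independent signed measures $\nu_k$ of total variation $O(1)$.
At a fixed $u$ they almost surely do not jump, so $E|\nu_k|$ has no atoms.
If $W_{jk}\ne0$ then $|\bX_j-X_k|\le2a$, so Lemma \ref{lemh} gives
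\begin{equation*}
E[\eta_k(u)^2]=O\big(E|\eta_k(u)|\big)=O\big(a+|w_k-1|\big).
\end{equation*}
Thus Lemma \ref{lemConc} applies with $c=O(1)$ and
$V((-\infty,u])=O(n(a+r))$. As $\log(n)/n=ar^2$, it yields
\begin{equation*}
\frac1n\sum_k\{\eta_k(u)-E\eta_k(u)\}
=O\big(r\{a(a+r)\}^{1/2}+ar^2\big)=O(a^2+r^2). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmWC}}]
The bandwidth conditions give $r^{3/2}+a^2=o(n^{-1/2})$ and
$r+a^{4/3}=o(n^{-1/3})$. By Theorem \ref{thmRep}, only the weak convergence
of $n^{-1/2}\sum_jb_t(X_j,Z_j,\delta_j)$ remains to be shown.

The bracketing central limit theorem (van der Vaart, 1998, Theorem 19.5)
states that a class of measurable functions is Donsker if it can be covered
by $N(\epsilon)$ brackets of $L^2$-size $\epsilon$ with
$\int_0^1\{\log N(\epsilon)\}^{1/2}\,d\epsilon<\infty$. By Lemma
\ref{lemh}, the function $u\mapsto E[(h_u^++h_u^-)(X,Z,\delta)]$ is bounded,
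continuous and nondecreasing. Choose $O(\epsilon^{-2})$ points
$-\infty=v_0<\cdots<v_N=\infty$ between which it increases by at most
$\epsilon^2$. The brackets
$[h^+_{v_{i-1}}-h^-_{v_i},\,h^+_{v_i}-h^-_{v_{i-1}}]$ cover
$\{h_u:u\in\R\}$ and have $L^2$-size $O(\epsilon)$, so this class is
Donsker. Its members are centred by \eqref{linear}.

The operator $\cA$ is linear and continuous on the bounded Borel functions,
which form a closed subspace of $\ell^\infty(\R)$. The continuous mapping
theorem completes the proof.
\end{proof}

\begin{remark}[{\sc the left-continuous version}] \label{remLeft}
If the product defining the Beran estimator runs over $Z_k<y$, the
estimator and $1-\hat\pi(X_j)$ each change by at most one jump. The jumps
are $O(\max_kW_{jk})=O(r^2)$, so $\tF$ changes by $O(r^2)$ and
\eqref{Ftilde} still holds. The rest of the proof of Lemma \ref{lemExp} is
unchanged if the moments in Step 2 are computed from $\min(\tF,1)$, which
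has the same quantiles. All our results therefore hold for this version
too.
\end{remark}

We finish with the proofs of the two complements.

\begin{proof}[{\sc Proof of Proposition \ref{propEnd}}]
We have $\hF(\tau_F)\le1=F(\tau_F)$, up to $O(r^2)=o(n^{-1/2})$ for the
version in Remark \ref{remLeft}. This excludes a nondegenerate centred
normal limit.

Given $X=x$, let $N_u=\zeta(x,Z,\delta,m(x)+us(x))$. This is the integral
of $1/R$ against the counting process martingale of $(Z,\delta)$. It has
orthogonal increments, and its variance measure $\gamma$ is $d\Lambda/R$
written in the variable $u$ (see Gill, 1980). In particular, $\gamma$ is
equivalent to $F$. Almost surely $N$ is constant on $[\tau_F,\infty)$, so
$h_u=0$ there. Fubini's theorem now gives
$b_{\tau_F}=f(\tau_F)\int\kappa\,dN$ for a deterministic function $\kappa$
with
\begin{equation*}
\kappa'(u)=(1+\tau_Fu)\,J(F(u))\big[\{1-\pi(x)\}^{-1}-F(u)\big],
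\qquad u<\tau_F.
\end{equation*}
Since $\int J(F)f=1$, there is an open interval on which $J(F)f>0$, and
$\kappa$ is not identically zero on it. The conditional variance
$f(\tau_F)^2\int\kappa^2\,d\gamma$ is therefore positive. Omitting the
scale factor only multiplies $b_{\tau_F}$ by $s(X)$.

Finally, $m+\tau_Fs\le\tau_0$ implies
$P(\tau_0-\epsilon<Z\le\tau_0,\,\delta=1)\le1-F(\tau_F-\epsilon/\inf s)$.
If $f(\tau_F)=0$, this is $o(\epsilon)$, which proves the last claim.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propDouble}}]
The masses $M(I\,|\,x)$ and $M^1(I\,|\,x)$ are now Lipschitz in $x$ with
constant $L(I)$. So $P_{x'}$ is $\rho$-close to $P_x$ whenever
$|x'-x|=O(\rho)$. Also $\bar P_j$ is $r$-close to $P_{\bX_j}$: the
differences are $O(a^2)=O(r)$ by \eqref{bias}, and they oscillate by
$O(ar)=O(r^{3/2})$ on short intervals. By \eqref{close}, $\hP_j$ is
$r$-close to $P_{\bX_j}$. Lemma \ref{lemExp} and \eqref{linear} then give
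$\Phi_t(\hP_j)-F(t)=O(r)$ for every $j$.

Next let $t<\tau_F$ and $x_\theta=x+\theta(x'-x)$. By \eqref{invariance}
and Lemma \ref{lemExp}, $P_{x_\theta}b_t(x,\cdot)=O(\theta^{3/2})$ as
$\theta\downarrow0$. Applying \eqref{centre} and \eqref{linear} to
$(1-\theta)P_x+\theta P_{x'}$ gives
\begin{equation*}
\theta P_{x'}b_t(x,\cdot)=P_{x_\theta}b_t(x,\cdot)
+O\big(\theta(x'-x)^2\big).
\end{equation*}
Divide by $\theta$ and let $\theta\downarrow0$ to get
$P_{x'}b_t(x,\cdot)=O((x'-x)^2)$. By continuity in $t$, this also holds at
$\tau_F$. With $x=X_j$ and $x'=\bX_j$, it follows from \eqref{linear} that
$\hP_jb_t(X_j,\cdot)=O(r)$ for every $j$.

Now $E_n(t)=n^{-1}\sum_j\{\hat g_j/g(X_j)\}\hP_jb_t(X_j,\cdot)$. The
$O(na)$ indices with $X_j\notin[a,1-a]$ therefore contribute
$O(ar)=O(r^{3/2})$ to each of $E_n$ and $\hF-F$. For the other indices,
\eqref{ghat} lets us replace $\hat g_j/g(X_j)$ by $1$ at a cost of
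$O(r^{3/2})$. For these indices, the argument for \eqref{ghat} with $vK(v)$
in place of $K(v)$ gives $\bX_j-X_j=O(a(a+r))=O(r)$. Thus $\hP_j$ is
$r$-close to $P_{X_j}$, and Lemma \ref{lemExp} at $x=X_j$ yields both
claims.
\end{proof}

\end{document}
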